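# Allocating Without Seeing: Minimax Exponents for Collision-Based Low-Rank Task Allocation in Balanced Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Zero-Knowledge multi-robot task allocation (ZK-MRTA), $m$ robots with no communication link learn a low-rank reward matrix over $n$ tasks in fewer than $n$ rounds. The existing method relies on watching teammates and has no guarantee once robots compete for tasks. We show that competing robots **need not watch one another at all**.

We consider a balanced swarm ($m\le n=O(m)$, both known), bounded rewards of fixed rank $d$, synchronous rounds with every task on offer, and one random winner per contested task. A robot observes only whether it won and, if so, its own noisy reward. It may collide on purpose in order to signal.

Even if the robots share no names for the tasks and do not know $d$, in round $T\le n$ they can earn within $\tilde O(T^{-\min\{1/2,\,2/d\}})$ per robot of the optimal assignment. Here $\tilde O$ hides powers of $\log n$, so any fixed accuracy takes **polylogarithmically many rounds**. Without shared names, with nonzero noise and $T\le n/4$, this exponent is **optimal for every $d$**. For $d\le4$ it equals the exponent of a centralized learner. For $d\ge4$ the minimax cumulative regret per robot is $\tilde\Theta(T^{d/(d+2)})$. Shared names restore the centralized loss exponent $1/2$ for every $d$, provided $T\le n^{c/d}$ for an absolute constant $c>0$.

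## 1. Introduction

Picture a large fleet of robots and a comparable number of sites, each of which can be serviced by one robot at a time. A few hidden traits determine how well each robot suits each site. The robots have no radio, and the mission is too short for any of them to try more than a small fraction of the sites. How close can they come to the assignment that an omniscient dispatcher would choose?

Apartsin, Meshulam and Aperstein [1] formalized this regime as ZK-MRTA. Each of their robots watches a fraction $\rho$ of its teammates and applies collaborative filtering to what it sees. Their recovery bound is $O(nd\log n/(\rho m))$ rounds and needs $\rho m>d$. Their theory does not cover competition for tasks. In simulations with competition, their method earns 42% of the optimal-assignment ceiling, and they name de-confliction without communication as the main open problem.

Competition is hard because the right task for a robot depends on the entire team. A robot that knows its own reward row exactly still does not know which tasks others need more. Auctions resolve this through prices, but there are $n$ prices and fewer than $n$ rounds in which to learn them.

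**The gap.** Multi-player bandit algorithms resolve conflicts, but their guarantees begin only after each player has tried every task. Collaborative filtering avoids that cost, but it needs a view of teammates and leaves conflicts unresolved. We close this gap in the hardest case, $\rho=0$, for balanced swarms.

**Relation to optimal transport.** Low-rank assignment is a quadratic optimal transport problem in $\mathbb R^d$. Each robot and each task privately solves a small random sub-problem. These solutions are mutually inconsistent, and our main step reconciles them. The sum of one's own factor and one's partner's factor is a $d$-dimensional *signature*. Robot and task signatures have the same distribution, and **any** matching that pairs nearby signatures is nearly optimal.

**Contributions.** In the model of Section 3, and up to powers of $\log n$:

1. We determine the minimax loss of robots that neither see one another nor share task names. For nonzero noise and $T\le n/4$ it is $T^{-1/2}$ up to rank four and $T^{-2/d}$ above (Theorem 1).
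2. We determine their minimax cumulative regret for $d\ge4$ and $T\le n/4$ (Theorem 2).
3. We show that with shared names, as in [1], they match the loss of a centralized learner at every fixed rank when $T\le n^{c/d}$ (Theorem 3).

## 2. Related work

**Decentralized assignment.** Heterogeneous multi-player bandits learn an assignment from rewards and collisions [2,4]. BEACON [4] has regret $O(\sqrt{nT\log T})$ per robot. This is nearly optimal without structure, but vacuous for $T\le n$. We take the idea of signalling by deliberate collisions from SIC-MMAB [3], which [1] counts as communication-free. ALMA [5] converges in time independent of the team size when utilities are known and interest sets are bounded; its welfare is assessed experimentally. Agents without common action names appear in coordination games [6] and radio networks [7]. Our last stage is a standard ascending auction [8,9].

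**Low-rank estimation.** Our estimator combines spectral completion [10], randomized subspace iteration [11] and decentralized matrix multiplication [12]. Tang, Chen and Xu [13] study centralized completion from observed matchings. We claim no novelty for the centralized rate.

**Optimal transport.** Chizat et al. [14] proved the exponent $\min\{1/2,2/d\}$ for estimating a quadratic transport *cost* from samples. Averaging small random transport plans is minibatch transport [15]. The coordinate $p+u$ is Minty's [16], and it has been used to analyze regularized transport [17,18]. Couplings that factor through clusters appear in [19,20]. Our multiscale estimate follows the dyadic method of [21]. To our knowledge, the new elements are the use of independent minibatches to build one consistent integral assignment, and the resulting minimax rates.

***Table 1.** The closest decentralized guarantees.*

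| Approach | What a robot observes | Guarantee |
|---|---|---|
| SwarmCF [1] | outcomes of $\rho m>d$ teammates | recovery; none under contention |
| BEACON [4] | own rewards and collisions | vacuous for $T\le n$ |
| ALMA [5] | own utilities and occupancy | convergence to a matching |
| **This paper** ($n=O(m)$, fixed rank) | own rewards and wins | loss $\tilde O(T^{-\min\{1/2,2/d\}})$ for $T\le n$ |

## 3. Problem setting: blind ZK-MRTA with contention

**Reward.** There are $m$ robots and $n\ge2$ tasks, with $m\le n\le\kappa m$ for a fixed $\kappa$. The unknown matrix $R\in[-1,1]^{m\times n}$ has rank at most $d$. We assume no incoherence, genericity, conditioning or reward gap.

**Interaction.** We use the contention protocol of [1, Appendix E]. In each synchronous round every robot selects one of the $n$ tasks. At each selected task $j$, a uniformly random contender $i$ wins and earns $R_{ij}$. The other contenders earn zero. Robots cannot idle.

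**The observation channel.** A winner reads $R_{ij}$ plus independent $\mathcal N(0,\sigma^2)$ noise, and is not told whether it had rivals. A loser learns only that it lost. A policy is **blind** if each robot uses only these observations, private coins, and $m,n,\kappa,\sigma,T$. Such a policy is admissible at every visibility rate $\rho$. A **centralized** policy makes all selections and receives all robots' observations.

**Names.** With **shared names**, all robots index the tasks in the same way. With **private names**, robot $i$'s label $a$ refers to task $\phi_i(a)$, where the $\phi_i$ are arbitrary unknown permutations.

**Objective and metric.** Let $\mathrm{OPT}=\max_\tau\sum_iR_{i\tau(i)}$, over injections $\tau:[m]\to[n]$. Let $W_t$ be the total reward earned in round $t$. Define

$$\mathrm{Loss}_T=\frac{\mathrm{OPT}-\mathbb EW_T}{m},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\frac{\mathrm{OPT}-\mathbb EW_t}{m},\qquad \gamma=\min\Big\{\frac12,\frac2d\Big\}.$$

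Worst cases range over $R$ and, with private names, over the $\phi_i$. Implied constants may depend on $d,\kappa,\sigma$. A tilde also hides a power of $\log n$ whose exponent is absolute.

## 4. Method: BlindMatch

Let $L=\lceil C_0\log n\rceil$ for a large constant $C_0=C_0(\kappa,\sigma)$. The method has one parameter, a budget $k$ with $16L^3\le k\le n$.

**Tasks as meeting points.** In an *exchange*, each robot lists a few tasks, posts a short message at each, and learns the messages that others posted there. Lemma 1 implements this through collisions, at all tasks simultaneously. Each task has a *keeper*, a robot that lists it in every exchange and computes on its behalf. To *call* a task is to post a request there and read the keeper's reply. A robot can call a random task or a previously used label, so no shared names are needed.

We pad $R$ with $n-m$ zero rows, which changes neither its rank nor OPT. Each row is simulated by a *host* robot.

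> **Algorithm 1: BlindMatch**
>
> 1. **Organize.** Each robot draws an identifier from $[n^{10}]$ and $2L$ independent uniform *base tasks*. A task's keeper is the robot of least identifier that drew it. Communicating through common base tasks, the robots build a spanning tree and number themselves. Robot $i$ hosts its own row $i$ and the zero rows $i+m,i+2m,\dots$
> 2. **Estimate.** For $k$ rounds, every robot selects a uniform task. A distributed spectral estimate (Lemma 3) gives each row a vector $\hat p_i\in\mathbb R^r$ and each task a vector $\hat u_j\in\mathbb R^r$.
> 3. **Rehearse.** Each row $i$ draws $k-1$ rows and $k$ tasks independently and uniformly, and inserts itself among the rows at a uniform position. It solves this $k\times k$ assignment problem with weights $\langle\hat p,\hat u\rangle$, using a fixed deterministic rule. If its partner is $J_i$, its signature is $z_i=\hat p_i+\hat u_{J_i}$. Symmetrically, and using the same rule, each task $j$ obtains a partner $I_j$ and the signature $z'_j=\hat p_{I_j}+\hat u_j$.
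> 4. **Bundle.** Apply Algorithm 2 to the $n$ row signatures and $n$ task signatures.
> 5. **Search.** Each bundled row calls uniform tasks until $L$ calls have reached tasks in its own bundle. These tasks are its *candidates*.
> 6. **Auction.** Start with all prices zero and all bundled rows free, and run $k$ iterations. In each, a free row bids for its cheapest candidate if that price is below $H=\lceil\sqrt k\rceil$. A task that receives bids accepts one, frees its previous holder, and raises its price by one.
> 7. **Commit.** From now on each robot selects the task held by its own row, or an arbitrary task if that row holds none.

> **Algorithm 2: Bundling** ($N\ge k$ points of each of two kinds in $\mathbb R^r$)
>
> Set $b=\lceil N/k\rceil$. For $a=0,\dots,\lfloor\frac14\log_2k\rfloor$:
>
> - Let $Q_a=[-2^a,2^a)^r$. The *shell* $A_a$ is $Q_a\setminus Q_{a-1}$, except that $A_0=Q_0$. Put $k_a=k/16^a$ and $h_a=\lfloor(\log_2k_a)/r\rfloor$.
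> - For $\ell=h_a,\dots,0$, split $Q_a$ into $2^{r\ell}$ congruent cubes. Their intersections with $A_a$ are the *level-$\ell$ cells*. While a cell has $b$ unbundled points of each kind, make those $2b$ points a *bundle*.

**What BlindMatch assumes.** All robots run the same code. They need no leader, initial identifiers, shared randomness or knowledge of $d$. They do need synchronous rounds, and they use collisions as a digital channel.

**Computational cost.** Steps 1–6 take $\tilde O(k)$ rounds. Each robot solves $O(L)$ assignment problems of size $k$. Local computation is not charged to the horizon.

## 5. Theory: the minimax rate of a blind swarm

All proofs are in Appendix A. We write "w.h.p." for failure probability $O(n^{-5})$, and in the lemmas $n$ is large in terms of $d,\kappa,\sigma$. We begin with two obstacles.

**Proposition 1 (noise floor).** If $\sigma>0$ and $m\ge25$, every centralized policy has $\mathrm{Loss}_T\ge\frac14\min\{1,\sigma/(2\sqrt T)\}$ on some matrix of rank one.

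**Proposition 2 (search floor).** Let $n\ge32$ and $T\le n/4$. With private names, every blind policy has worst-case loss $\Omega(T^{-2/d})$ and worst-case regret $\Omega(T^{d/(d+2)})$. This remains true if the robots know $R$ and can exchange unlimited messages.

The first floor is the cost of learning one's own traits. The second is the cost of coming across a suitable task. We will show that learning the rest of the matrix and resolving conflicts add only logarithmic factors. Three lemmas supply the infrastructure.

**Lemma 1 (exchange).** Let $2\le D\le n$ and $1\le B\le n$. Suppose each robot lists at most $D$ tasks, with a $B$-bit message for each, and each task is listed by at most $D$ robots. In $O(D^4BL^2)$ rounds, w.h.p., every robot learns exactly the set of messages posted at each of its listed tasks.

**Lemma 2 (random choices).** **(a)** Let $b\le n$. If each of at most $b$ agents draws $L$ of $b$ objects independently and uniformly, then w.h.p. all agents can be matched to distinct objects that they drew. **(b)** W.h.p. every task is drawn between $1$ and $4L$ times in Step 1, and the graph joining robots with a common base task has diameter at most $L$.

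**Lemma 3 (estimation).** Put $\eta=4L^{3/2}/\sqrt k\le1$. Step 2 can be implemented with $k$ rounds and $O(kL)$ exchanges so that, w.h.p., $r\le d$ and there are numbers $e_i,f_j\ge0$ with

$$|R_{ij}-\langle\hat p_i,\hat u_j\rangle|\le e_i+f_j\ \ \text{for all }i,j,\qquad \sum_ie_i+\sum_jf_j=O(\eta n),\tag{1}$$

$$\sum_i|\hat p_i|^4\le4dn,\qquad\sum_j|\hat u_j|^4\le4dn.\tag{2}$$

The next three lemmas are the core of the argument. Fix an optimal permutation $\tau^*$ of the padded problem. By duality there are $\alpha_i,\beta_j$ whose *slack* $s(i,j)=\alpha_i+\beta_j-R_{ij}$ is nonnegative and vanishes on $\tau^*$. A permutation $\tau$ then falls short of OPT by exactly $\sum_is(i,\tau(i))$. Put $\bar s(i,j)=s(i,j)+2e_i+2f_j$. The robots never compute these quantities.

**Lemma 4 (swap).** For all rows $i,i'$ and tasks $j,j'$, we have $s(i,j)\le4$ and

$$s(i,j)\le\bar s(i,j')+\bar s(i',j)+\tfrac14\big|(\hat p_i+\hat u_{j'})-(\hat p_{i'}+\hat u_j)\big|^2.$$

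**Lemma 5 (bundling).** Let $\nu$ be a probability measure on $\mathbb R^r$, $r\le d$, with $\int|z|^4d\nu\le64d$. Suppose that, for each of the two kinds, the $N$ points are independent and their laws average to $\nu$. If Algorithm 2 leaves $U$ points unbundled, then

$$\mathbb E\Big[U+b\sum_{\text{bundles }\mathcal B}\operatorname{diam}(\mathcal B)^2\Big]=O(Nk^{-\gamma}\log^2k).$$

**Lemma 6 (rehearsal).** Condition on factors satisfying (1) and (2). There is a distribution $\pi$ on $[n]^2$ with uniform marginals such that

$$\frac1n\sum_i\operatorname{Law}(i,J_i)=\pi=\frac1n\sum_j\operatorname{Law}(I_j,j),\qquad\mathbb E_\pi\bar s=\tilde O(k^{-\gamma}).$$

Together these lemmas say that it hardly matters how rows are matched within bundles. Each bundle contains at least a $1/k$ fraction of the tasks, so random search finds it quickly. What remains is an unweighted matching problem of logarithmic degree.

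**Lemma 7 (de-confliction).** W.h.p. Step 6 leaves $O(Ln/\sqrt k)$ bundled rows free.

**Theorem 1 (minimax loss).** Consider the model of Section 3 with private names.

**(a)** There is a blind policy, not depending on $d$, such that for every $T\le n$ and every instance of rank at most $d$,

$$\mathrm{Loss}_T=\tilde O\big(T^{-\min\{1/2,\,2/d\}}\big).$$

**(b)** If $\sigma>0$, $m\ge32$ and $T\le n/4$, every blind policy has worst-case loss $\Omega(T^{-\min\{1/2,\,2/d\}})$.

**Theorem 2 (minimax regret).** With private names and $T\le n$, a blind policy that is given $d$ attains $\mathrm{Reg}_T=\tilde O(T^{\max\{2/3,\,d/(d+2)\}})$. Hence for $d\ge4$, $n\ge32$ and $T\le n/4$, the minimax regret is $\tilde\Theta(T^{d/(d+2)})$.

The slowdown above rank four comes from having to find a task without being told its name. Shared names remove it in large swarms.

**Theorem 3 (the value of shared names).** There is an absolute constant $c>0$ with the following property. With shared names, a blind policy not depending on $d$ attains $\mathrm{Loss}_T=\tilde O(T^{-1/2}+n^{-c/(2d)})$ for all $T\le n$.

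Table 2 collects the rates. The centralized upper bound follows by solving the assignment problem on the estimates in (1).

***Table 2.** Minimax loss up to powers of $\log n$, for $\sigma>0$, $m\ge32$ and $T\le n/4$.*

| Team | $d\le4$ | $d\ge5$ |
|---|---|---|
| Centralized | $T^{-1/2}$ | $T^{-1/2}$ |
| Blind, shared names | $T^{-1/2}$ | $T^{-1/2}$ if $T\le n^{c/d}$ |
| Blind, private names | $T^{-1/2}$ | $T^{-2/d}$ |

## 6. Discussion, limitations, and future work

**What the results say.** Without contention, a robot that sees no teammates learns nothing from them, and this is why [1] finds the broadcast necessary. Contention couples the robots. In a balanced swarm this coupling suffices both to learn the matrix and to divide the tasks, although each robot tries only a vanishing fraction of the tasks when $T=o(n)$.

**Limitations.** The logarithmic factors are large. The results determine asymptotic exponents and make no prediction for a team of thirty robots; we report no experiments. A stricter reading of "communication-free" that forbids deliberate collision signals would exclude our algorithm, though the lower bounds would still apply. We do not treat random task menus, unbounded $n/m$, or growing rank.

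**Future work.** Two exponents remain undetermined: the regret for $d\le3$, and the loss with shared names for $d\ge5$ and $T>n^{c/d}$.

## 7. Conclusion

A balanced swarm with low-rank rewards can reach any fixed accuracy relative to the optimal assignment in polylogarithmically many rounds, using only its members' own wins and rewards. Without shared task names, the optimal rate is set by noise up to rank four and by search above it. With shared names, a large enough swarm attains the centralized rate at every fixed rank.

## Appendix A. Proofs of the main results

For the upper bounds we may take $n$ large, since $T\le n$ and the loss in any round is at most 2. In particular $d\le L$ and $16L^3\le n$.

The algorithm follows a fixed schedule, with arbitrary defaults after a failure. It relies on $O(n^2)$ events that each hold w.h.p. Except with probability $O(n^{-3})$, it therefore agrees with an ideal run in which no exchange fails and no sampling loop is cut short. We analyze the ideal run.

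**Proposition 1 (noise floor).** Let $\delta=\min\{1,\sigma/(2\sqrt T)\}$ and $R_{ij}=\delta\xi_iu_j$. Here the $\xi_i$ are independent uniform signs, $u_j=1$ for $\lceil n/2\rceil$ tasks, and $u_j=-1$ for the rest.

All but $(|\sum_i\xi_i|+1)/2$ robots can receive a task of their own sign. Hence $\mathbb E\,\mathrm{OPT}\ge\delta(m-\sqrt m-1)\ge\frac34\delta m$.

Let $G_i=u_j$ if robot $i$ wins task $j$ in round $T$, and $G_i=0$ if it loses. Fix the other signs. Flipping $\xi_i$ changes only the conditional laws of robot $i$'s readings, each by Kullback–Leibler divergence $2\delta^2/\sigma^2$. The chain rule and Pinsker's inequality give $\mathbb E[\xi_iG_i]\le\delta\sqrt T/\sigma\le\frac12$. Thus $\mathbb EW_T\le\delta m/2$, and the average loss is at least $\delta/4$. ∎

**Proposition 2 (search floor).** Fix an integer $1\le h\le T$ and let $g=\max\{32,\lceil(4h)^{1/d}\rceil\}\le n$. List the $g^d$ points

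$$\frac1{\sqrt d}\Big(\frac12+\frac{a_1}{2g},\dots,\frac12+\frac{a_d}{2g}\Big),\qquad a\in[g]^d,$$

with $a_1$ varying fastest. Their norms lie in $[\frac12,1]$, and they are at least $\delta=1/(2g\sqrt d)$ apart. Deal them cyclically to the robots as vectors $p_i$. Put $u_j=p_j$ for $j\le m$, $u_j=0$ for $j>m$, and $R_{ij}=\langle p_i,u_j\rangle$.

The identity assignment earns $\frac12\sum_i|p_i|^2+\frac12\sum_j|u_j|^2$, and a winning pair earns $\frac12(|p_i|^2+|u_j|^2-|p_i-u_j|^2)$. Compared with the first sum, a winner thus forfeits $\frac12|p_i-u_j|^2$, and a loser forfeits $\frac12|p_i|^2\ge\frac18$. So if robot $i$ selects $j_{it}$ in round $t$, then

$$\mathrm{OPT}-W_t\ge\sum_i\tfrac12\min\{|p_i-u_{j_{it}}|^2,\tfrac14\}.\tag{3}$$

Say that $j$ *suits* $i$ if $u_j=p_i$. At most $\lceil m/g^d\rceil\le n/(2h)$ tasks suit $i$. Any other selection costs it at least $\delta^2/2$ in (3).

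Draw the $\phi_i$ independently and uniformly. Given everything that has happened to all robots, a label that robot $i$ has never used refers to a uniform task among those it has never tried. Its distinct tried tasks therefore form an initial segment of a uniformly random ordering $V_1,\dots,V_n$. With probability at least $\frac12$, none of $V_1,\dots,V_h$ suits it. Taking $h=T$ gives $\mathrm{Loss}_T\ge\delta^2/4=\Omega(T^{-2/d})$ on average over the $\phi_i$.

For regret, take $h=\lceil T^{d/(d+2)}\rceil$. Call a task $j\le m$ *near* if its index $a_1$ is within $g/64$ of robot $i$'s. At most $(g/32+1)\lceil m/g\rceil\le n/8$ tasks are near. Every other task is at distance at least $1/(128\sqrt d)$ from $p_i$.

By Markov's inequality, more than half of $V_1,\dots,V_h$ are near with probability at most $\frac14$. So with probability at least $\frac14$, none of them suits $i$ and at most half are near. On this event, a robot that tries at least $h$ tasks pays $\Omega(h)$ in (3), and one that tries fewer pays at least $T\delta^2/2$. Both amounts are $\Omega(T^{d/(d+2)})$. ∎

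*Remark:* neither knowledge of $R$ nor messages reveal what an unused label refers to.

**Lemma 1 (exchange).** A robot *sits* on a task by selecting it repeatedly, and *scatters* by selecting a fresh uniform task in each round. A sitting robot wins with probability at most $\frac12$ if another robot sits on the same task. Otherwise its only rivals are scatterers, and it wins with probability at least

$$\mathbb E\frac1{1+\mathrm{Bin}(n-1,1/n)}=1-(1-1/n)^n>0.63.\tag{4}$$

By Hoeffding's inequality, a *slot* of $O(L)$ rounds distinguishes the two cases with error probability at most $e^{-L}$.

Encode each message bit $x$ as $(x,1-x)$, and group slots into *frames* of $2B$ slots. At the start of a frame, each robot becomes active with probability $1/D$. An active robot picks a uniform position in $[D]$ from its list, and tosses a fair coin to become a talker or a listener. A robot that is inactive, or picks an empty position, scatters throughout the frame.

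A talker sits on its chosen task during the 1-slots of its codeword and scatters during the 0-slots. A listener sits throughout. It therefore reads the bitwise OR of the other robots' sitting patterns at its task, and it accepts the result only if that is a codeword. The all-zero word, the all-one word and an OR of distinct codewords are not codewords. Hence no false message is accepted.

A given message reaches a given other robot listing that task with probability at least $(2D^2)^{-2}(1-1/D)^{D-2}\ge1/(4eD^4)$ per frame. Use $\lceil4eD^4L\rceil$ frames and a union bound. ∎

**Lemma 2 (random choices).** *(a)* If Hall's condition fails, then some $x$ agents avoid some $y=b-x+1$ objects. There are at most $n^{2\min(x,y)}$ choices of the two sets. Each has probability $(1-y/b)^{xL}\le e^{-L\min(x,y)/2}$, because $\max(x,y)\ge b/2$. Summing over $x$ gives at most $n^3e^{-L/2}$.

*(b)* The number of draws of a task is binomial with mean in $[2L/\kappa,2L]$, so the first claim follows from Chernoff's bound. By (a), the first $L$ draws give each robot a distinct task, which we call its seat.

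Consider sets of robots $S\subseteq S'$ with $|S|=x\le m/2$ and $|S'|\le3x/2$. At least $m/4$ seats belong to robots outside $S'$. The remaining $xL$ draws of $S$ miss all of them with probability at most $e^{-xL/(4\kappa)}$. There are at most $n^{2x}$ such pairs of sets. So w.h.p. every ball in the graph grows by a factor of $3/2$ per step until it contains more than $m/2$ robots. The diameter is then at most $L$. ∎

*Remark:* part (a) is a weak form of Walkup's theorem [22]. By (b), flooding the least identifier for $L$ exchanges builds a spanning tree of depth at most $L$ and degree $O(L^2)$. Sums and depth-first prefix sums of $\tilde O(1)$-bit integers then take $O(L)$ exchanges. In particular, the robots can number themselves.

**Lemma 3 (estimation).** *Sampling.* Round each reading randomly and without bias to an adjacent integer. Replace it by zero if its magnitude exceeds $L$. Let $X_t$ be the $n\times n$ matrix holding these values at the winning pairs of round $t$. Each row and column has at most one nonzero entry, so $\|X_t\|\le L$. The $X_t$ are independent.

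A given robot wins a given task with probability $\theta/n$, where $\theta$ is known and $\theta>0.63$ by (4). Put $X=\sum_tX_t$ and $Y=nX/(\theta k)$. Gaussian tails bound the truncation bias by $1/n$ per entry, so $\|\mathbb EY-R\|\le1$.

We use the matrix Bernstein inequality [23, Theorem 1.6] in the following form. A sum of $k$ independent centered $n\times n$ matrices, each of norm at most $M$, has norm at least $x$ with probability at most $2n\exp\big(-\frac{x^2/2}{kM^2+Mx/3}\big)$. Take $M=2L$ and $x=2L\sqrt{kL}$. Then w.h.p.

$$\|Y-R\|\le\eta n.$$

In particular, the $(d+1)$-st singular value of $Y$ is at most $\eta n$.

*Subspace.* The keepers draw the rows of an $n\times L$ matrix $\Omega$ with independent entries uniform in $[n^{10}]$. Let $Z=(XX^\top)^LX\Omega$, and let $\Pi$ be the orthogonal projector onto its range. We claim that w.h.p. $\|(I-\Pi)Y\|\le2\eta n$.

Let $V$ hold the top $d$ right singular vectors of $Y$, and let $\Omega_0$ be the first $d$ columns of $\Omega$. The distance from a column $V^\top\omega$ of $V^\top\Omega_0$ to the span of the others is at least $|\langle v,\omega\rangle|$, for a unit vector $v\in\mathbb R^n$ independent of $\omega$. Some coordinate of $v$ has magnitude at least $n^{-1/2}$. This distance is therefore at most 1 with probability at most $(2\sqrt n+1)/n^{10}$. So w.h.p. $\|(V^\top\Omega_0)^{-1}\|\le\sqrt d$.

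Take a unit vector $x$ orthogonal to the range of $Z$. Write $y=(Y^\top Y)^LY^\top x=Vy_1+y_2$ with $V^\top y_2=0$. Then $|y_2|\le(\eta n)^{2L+1}$. Also $\Omega_0^\top y=0$, which gives $|y_1|\le\sqrt d\,\|\Omega_0\|\,|y_2|$. By Jensen's inequality,

$$|Y^\top x|^{2L+1}\le|y|\le n^{12}(\eta n)^{2L+1}.$$

This proves the claim.

*Factors.* Keep the singular triples $(\lambda_l,v_l,w_l)_{l\le r}$ of $\Pi Y$ with $\lambda_l>\eta n$. There are at most $d$ of them. Set

$$\hat p_i=(\sqrt{\lambda_l}\,v_l(i))_{l\le r},\qquad\hat u_j=(\sqrt{\lambda_l}\,w_l(j))_{l\le r},\qquad\hat R_{ij}=\langle\hat p_i,\hat u_j\rangle.$$

If no triple is kept, use $r=1$ and zero vectors.

The error $E=\hat R-R$ has rank at most $2d$ and norm at most $4\eta n$. Its singular value decomposition gives $E_{ij}=\langle x_i,y_j\rangle$ with $\sum_i|x_i|^2=\sum_j|y_j|^2\le8d\eta n$. Thus (1) holds with $e_i=|x_i|^2/2$ and $f_j=|y_j|^2/2$.

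Now reset $\hat p_i$ to zero whenever row $i$ of $\hat R$ has squared norm $\sum_l\lambda_l^2v_l(i)^2>4n$. Such a row of $E$ has norm above $\sqrt n$, so there are at most $32d\eta^2n$ of them. Adding 1 to their $e_i$ preserves (1). For every other row, Cauchy–Schwarz gives

$$|\hat p_i|^4\le\Big(\sum_l\lambda_l^2v_l(i)^2\Big)\Big(\sum_lv_l(i)^2\Big)\le4n\sum_lv_l(i)^2.$$

Summing over $i$ proves (2) for rows. Treat the columns in the same way. Finally, round all coordinates toward zero to multiples of $n^{-2}$. This preserves (2) and changes each inner product by at most $\eta$.

*Implementation.* To multiply a block of vectors by $X$ or $X^\top$, replay the $k$ sampling rounds as exchanges. W.h.p. at most $L$ robots selected any one task in any one round. To multiply by $X$, keepers post their rows of the block. To multiply by $X^\top$, robots post their rows times their recorded values, and keepers add them.

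After $2L+2$ multiplications, the hosts hold the rows of $Z$ and the keepers hold the rows of $Z'=Y^\top Z$. Up to the known scalar $n/(\theta k)$, all entries are integers of $O(L^2)$ bits. The tree computes $Z^\top Z$ and $Z'^\top Z'$ exactly and distributes them.

Let $S$ be the square root of the pseudoinverse of $Z^\top Z$. Then $\Pi Y=(ZS)(Z'S)^\top$. Orthonormal eigenvectors $g_l$ of $SZ'^\top Z'S$ with eigenvalues $\lambda_l^2>0$ give $v_l=ZSg_l$ and $w_l=Z'Sg_l/\lambda_l$. All robots choose the same $g_l$ by a fixed rule, so each can compute its own factors. ∎

*Remark:* the subspace estimate follows [11]. The moment bound (2) takes the place of an incoherence assumption.

**Lemma 4 (swap).** The dual variables cancel in the identity

$$s(i,j)+s(i',j')=s(i,j')+s(i',j)+\big[R_{ij'}+R_{i'j}-R_{ij}-R_{i'j'}\big].$$

Since $s(i',j')\ge0$, choosing $j'=\tau^*(i)$ and $i'=(\tau^*)^{-1}(j)$ gives $s(i,j)\le4$. In general, (1) bounds the bracket by

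$$\langle\hat p_i-\hat p_{i'},\hat u_{j'}-\hat u_j\rangle+2(e_i+e_{i'}+f_j+f_{j'}).$$

Now apply $\langle x,y\rangle\le\frac14|x+y|^2$. ∎

*Remark:* this is Minty's change of variables. It gives a quadratic error with no smoothness of the dual prices.

**Lemma 5 (bundling).** Markov's inequality gives $\nu(A_a)=O(16^{-a})$. It also gives mass $O(1/k)$ outside all the shells, which contributes $O(N/k)$ to $\mathbb EU$.

Fix a shell $a$. For a cell $Q$, let $\Delta_Q$ be the difference between the original numbers of points of the two kinds in $Q$. Both numbers have mean $N\nu(Q)$ and variance at most $N\nu(Q)$. Hence $\mathbb E|\Delta_Q|\le2\sqrt{N\nu(Q)}$. Bundles remove equally many points of each kind, so at most $|\Delta_Q|+2b$ points remain in $Q$ after it is processed.

Let $U_\ell$ count the points remaining in the shell after level $\ell$. Using Cauchy–Schwarz, $N\ge k$, $b\le2N/k$ and $2^{r\ell}\le k_a$, we get

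$$\mathbb EU_\ell\le2\sqrt{N2^{r\ell}\nu(A_a)}+\frac{4N2^{r\ell}}k=O\Big(N16^{-a}\sqrt{2^{r\ell}/k_a}\Big).$$

There are three contributions from the shell:

- At level $h_a$, an expected $O(N16^{-a})$ points are bundled, with squared diameter $O(4^ak_a^{-2/r})$.
- At level $\ell-1$, at most $U_\ell$ points are bundled, with squared diameter $O(4^{a-\ell})$.
- Finally, $U_0$ points stay unbundled.

The shell's total is therefore

$$O\Big(N4^{-a}\Big[k_a^{-2/r}+\sum_{\ell=0}^{h_a}k_a^{-1/2}\,2^{\ell(r/2-2)}\Big]\Big).$$

Each summand is at most $k_a^{-1/2}$ if $r\le4$, and at most $k_a^{-2/r}$ if $r>4$. Since $k_a\ge1$, the bracket is $O(k_a^{-\gamma}\log k)$. Since $\gamma\le\frac12$, we have $4^{-a}k_a^{-\gamma}\le k^{-\gamma}$. Sum over the $O(\log k)$ shells. ∎

**Lemma 6 (rehearsal).** Draw rows $i_1,\dots,i_k$ and tasks $j_1,\dots,j_k$ independently and uniformly, and match them by the fixed rule. Let $\pi$ be the law of a uniformly chosen matched pair.

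The row position of that pair is uniform and independent of the draws. So the row is uniform on $[n]$. Conditionally on its being $i$, the experiment is exactly the rehearsal of row $i$. The task position is also uniform and independent of the draws, so the same holds for tasks. This proves the identities.

To bound the slack, we construct a comparison matching of this sample. Give row $i_x$ the point $\hat p_{i_x}+\hat u_{\tau^*(i_x)}$, and give task $j_y$ the point $\hat p_{(\tau^*)^{-1}(j_y)}+\hat u_{j_y}$. Both families are i.i.d. with the same law. Its fourth moment is at most $64d$, by (2) and $|p+u|^4\le8|p|^4+8|u|^4$.

Apply Algorithm 2 with $N=k$, so that $b=1$. Match the two members of each bundle, and match the rest arbitrarily. Since $s$ vanishes on $\tau^*$, Lemmas 4 and 5 bound the expected total slack by $O(k\eta+k^{1-\gamma}\log^2k)$.

The rehearsal maximizes estimated reward on the same sample. By (1), its total slack exceeds that of the comparison matching by at most $2\sum_x(e_{i_x}+f_{j_x})$, which has mean $O(k\eta)$. Divide by $k$, and note that $\mathbb E_\pi(\bar s-s)=O(\eta)=\tilde O(k^{-\gamma})$. ∎

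*Remark:* for bounded factors, the bound on the value of $\pi$ also follows from [14]. The identities are what allow independent rehearsals to be reconciled.

**Lemma 7 (de-confliction).** Given the bundles, the candidates are independent and uniform within each bundle. W.h.p. each task is a candidate of at most $2L$ rows. By Lemma 2(a), w.h.p. there is a perfect matching $\mu$ of bundled rows to bundled tasks that uses only candidates.

An iteration with $x$ bidders raises at least $x/(2L)$ prices, and no price exceeds $H$. So some iteration has at most $2LnH/k$ bidders. At its start, let $y_j$ be the prices and let $F_0$ count the free rows that do not bid.

Each of these $F_0$ rows has $y_{\mu(i)}\ge H$. A row $i$ holding $j$ has $y_j\le y_{\mu(i)}+1$, because $j$ was cheapest when $i$ bid and its price has risen exactly once since. Unheld tasks have price zero. Therefore

$$\sum_jy_j\le n+\sum_{\text{holders }i}y_{\mu(i)}\le n+\sum_jy_j-HF_0.$$

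Thus at most $n/H+2LnH/k=O(Ln/\sqrt k)$ rows are free at that time. A held task stays held, so this number never increases. ∎

**Theorem 1 (minimax loss).** Part (b) combines Propositions 1 and 2. We prove (a).

*Time.* Steps 1 and 2 use $k$ rounds and $O(kL)$ exchanges.

In Step 3, one call samples a uniform task together with its vector. To sample rows, each host first deposits its rows' vectors with the keeper of its first base task. A keeper stores them in $M_0=4L\lceil\kappa\rceil$ numbered positions. A call to a uniform task for a uniform position succeeds with probability $1/M_0$, and then returns an exactly uniform row. So $O(kL)$ calls per rehearsal suffice w.h.p. Given Steps 1 and 2, different rehearsals are independent.

In Step 4 there are at most $\sum_ak_a\le2k$ finest cells. For each finest cell and each kind, one prefix sum tells every point its rank in that cell and tells every robot the total. Algorithm 2 depends only on cell membership. All robots can therefore run it identically on the triples (cell, kind, rank) and identify the bundles of their own points. This takes $O(kL)$ exchanges.

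In Step 5 each call succeeds with probability $b/n\ge1/k$, so $4kL$ calls suffice w.h.p. Step 6 uses three exchanges per iteration, for prices, bids and holders.

Rows and tasks make their random calls in parallel, one at a time each, so w.h.p. no task receives more than $L$ at once. Every exchange thus has $D=O(L)$ and $B=\tilde O(1)$, with messages tagged by their senders. By Lemma 1, Steps 1–6 fit in $k\Lambda$ rounds, where $\Lambda=\tilde O(1)$ does not depend on $d$.

*Reward.* Condition on successful Steps 1 and 2. By Lemma 6 and (2), the row and task signatures satisfy the hypothesis of Lemma 5 with $N=n$. The measure $\nu$ is the law of $\hat p_i+\hat u_j$ under $\pi$.

Let $F$ count all rows that hold no task at the end. Lemmas 5 and 7 give $\mathbb EF=\tilde O(nk^{-\gamma})$. Extend the auction's matching arbitrarily to a permutation $\tau$. For each pair $(i,j)$ matched by the auction, apply Lemma 4 with $j'=J_i$ and $i'=I_j$. Since $\bar s\ge0$,

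$$\sum_is(i,\tau(i))\le\sum_i\bar s(i,J_i)+\sum_j\bar s(I_j,j)+\frac b4\sum_{\mathcal B}\operatorname{diam}(\mathcal B)^2+4F.$$

By Lemmas 5 and 6, the right side has expectation $\tilde O(nk^{-\gamma})$.

Deleting the $F$ added pairs loses at most $F$. Padded rows earn zero whether or not they are played. Each unmatched robot changes the payoff at one task by at most 2. So every round after commitment has loss $\tilde O(k^{-\gamma})$.

Take $k=\lfloor(T-1)/\Lambda\rfloor$. If this is below $16L^3$, then $T=\tilde O(1)$ and any policy meets the bound. ∎

**Theorem 2 (minimax regret).** The preceding proof gives $\mathrm{Reg}_T\le2k\Lambda+\tilde O(Tk^{-\gamma})$. Take $k=\max\{16L^3,\lceil T^{1/(1+\gamma)}\rceil\}$, and note that $1/(1+\gamma)=\max\{2/3,d/(d+2)\}$. The lower bound is Proposition 2. ∎

**Theorem 3 (shared names).** Run Steps 1 and 2. We replace Steps 3–6 by a computation lasting $\tilde O(1)$ rounds.

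*A parallel machine.* The keeper of task $j$ runs processor $j$ and stores $O(1)$ memory cells of $\tilde O(1)$ bits. With shared names, any processor can access a cell by calling the task where it is stored. If accesses to each cell are exclusive, each task receives $O(1)$ calls per step. By Lemma 1, the swarm thus simulates an $n$-processor exclusive-read, exclusive-write parallel random-access machine with slowdown $\tilde O(1)$. Row $i$ deposits its input and collects its output at task $i$.

We use two published facts about this machine:

- It sorts $n$ records in $O(\log^2n)$ comparison steps [24].
- Optimal-weight perfect matching on $2N$ vertices, with integer weights of magnitude at most $w$, can be solved with probability at least $\frac12$ in time $\operatorname{polylog}(Nw)$, using $(Nw)^{O(1)}$ processors and cells [25].

*Compression.* Let $K=\lfloor n^{c/r}\rfloor\ge4$ and $M=K^{2r}$. We take $c\le\frac13$, so that $MK\le n$.

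Reset every factor of norm above $K^{1/8}$ to zero. By (2), this affects $O(n/\sqrt K)$ factors. Round all coordinates toward zero to multiples of $1/K$. This changes inner products by $O(K^{-7/8})$ and leaves at most $(3K^{9/8})^r\le M$ possible vectors.

Sort the rows by vector. Cut the list into $N\le MK$ blocks of size $b'=\lceil n/(MK)\rceil$, leaving a remainder of fewer than $b'$ rows. Do the same for the tasks. Give every member of a block the vector of its first member.

At most $M$ blocks on each side contain more than one vector, so this last step changes $O(n/K)$ factors. Each affected entry then has error at most $1+K^{1/4}$. After all these changes, the entrywise bound in (1) holds with

$$\sum_ie_i+\sum_jf_j=O\big(n(\eta+K^{-1/2})\big).$$

*Solving.* After multiplication by $K^2$, the $N\times N$ matrix of block weights has integer entries of magnitude at most $K^3$. Its optimal assignment needs $K^{O(r)}$ processors and cells, which is at most $n$ if the absolute constant $c$ is small enough. Repeat the matching algorithm $L$ times and keep the best perfect matching, which is optimal w.h.p. Pair the members of matched blocks in order, and pair the remainders in order.

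By Birkhoff's theorem, this maximizes the estimated reward among permutations that map the remainder rows onto the remainder tasks. Changing $\tau^*$ on at most $2b'$ rows gives such a permutation. The resulting assignment is therefore within $O(n(\eta+K^{-1/2}))$ of OPT.

Finally, $K^{-1/2}=O(n^{-c/(2d)})$ because $r\le d$. Choose $k$ as in Theorem 1, with $\Lambda$ enlarged to cover this computation, so that $\eta=\tilde O(T^{-1/2})$. ∎

## References

1. A. Apartsin, Y. Meshulam, Y. Aperstein. Acting on the unseen: communication-free collaborative filtering for decentralized multi-robot task allocation. arXiv:2605.25584, 2026.
2. I. Bistritz, A. Leshem. Distributed multi-player bandits: a Game of Thrones approach. NeurIPS, 2018.
3. E. Boursier, V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
4. C. Shi, W. Xiong, C. Shen, J. Yang. Heterogeneous multi-player multi-armed bandits: closing the gap and generalization. NeurIPS, 2021.
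5. P. Danassis, A. Filos-Ratsikas, B. Faltings. Anytime heuristic for weighted matching through altruism-inspired behavior. IJCAI, 2019.
6. V. Crawford, H. Haller. Learning how to cooperate: optimal play in repeated coordination games. Econometrica, 1990.
7. S. Gilbert, F. Kuhn, C. Newport, C. Zheng. Efficient communication in cognitive radio networks. PODC, 2015.
8. G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. J. Political Economy, 1986.
9. S. Dobzinski, N. Nisan, S. Oren. Economic efficiency requires interaction. STOC, 2014.
10. R. Keshavan, A. Montanari, S. Oh. Matrix completion from noisy entries. JMLR, 2010.
11. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
12. D. Kempe, F. McSherry. A decentralized algorithm for spectral analysis. STOC, 2004.
13. Z. Tang, W. Chen, K. Xu. Match made with matrix completion: efficient learning under matching interference. arXiv:2601.06982, 2026.
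14. L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS, 2020.
15. K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. AISTATS, 2020.
16. G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
17. G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. Calc. Var. PDE, 2023.
18. S. Eckstein, M. Nutz. Convergence rates for regularized optimal transport via quantization. Math. Oper. Res., 2024.
19. A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, J. Weed. Statistical optimal transport via factored couplings. AISTATS, 2019.
20. H. Schmidt, P. Halmos, B. Raphael. Transport clustering: solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.
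21. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields, 2015.
22. D. Walkup. Matchings in random regular bipartite digraphs. Discrete Math., 1980.
23. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
24. K. Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.
25. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
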